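# Worst-Case Setup Times in Radiation Therapy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A row of an intensity matrix can always be delivered one bixel at a time, so $n$ bixels never require more than $n$ setups. We ask when nothing better is possible, and how many setups can always be saved. The answer is given by Farey sequences. The largest leaf setup time of a row with $n$ entries in $\{0,\dots,h\}$ is exactly $n-\lfloor n/\Lambda_h\rfloor$, where $\Lambda_h=\varphi(1)+\dots+\varphi(h+1)$ and $\varphi$ is Euler's function. If each bixel has its own dose limit, the worst case is computed in polynomial time by a greedy walk on the rationals, although the setup time of a given row is APX-hard to compute. We also determine the worst-case multileaf setup time for an unconstrained collimator. For matrices with $n$ columns, any number of rows and entries at most $h$, it is $(1+o(1))(1+\frac12+\dots+\frac1h)\frac n2$ as $n\to\infty$, uniformly in $h$. To obtain this we prove a conjecture of Biedl, Durocher, Hoos, Luan, Saia and Young.

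## 1 Introduction

In intensity modulated radiation therapy, the dose to be delivered from one direction is prescribed by a matrix of nonnegative integers, the *intensity matrix*, whose cells are called *bixels*. The beam is shaped by a multileaf collimator, which has two leaves for each row and exposes the interval between them. Repositioning the leaves is slow, so a good plan uses few positions.

We work in the model of Bansal, Coppersmith and Schieber [3], in which the leaves of different rows move independently. An *interval vector of height $v$* equals the positive integer $v$ on a nonempty interval and is zero elsewhere. A *decomposition* of a row $A$ is a collection of interval vectors with sum $A$. The *leaf setup time* $s(A)$ is the least size of a decomposition. A *shape matrix* is a 0-1 matrix whose ones are consecutive in each row. The *multileaf setup time* of a matrix is the least number of shape matrices of which it is a positive integer combination.

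Every row of length $n$ has $s(A)\le n$. We call $A$ *incompressible* if $s(A)=n$. Such rows are easy to construct from very large numbers, but a treatment uses few dose levels. How long can an incompressible row with entries at most $h$ be? The staircase $(1,2,\dots,h)$ has length $h$, and no unimodal row does better. Local minima change the picture. The row

$$(4,3,2,4,1,4,2,3,4)$$

is incompressible, and adding one to each entry gives the denominators of

$$\tfrac15,\ \tfrac14,\ \tfrac13,\ \tfrac25,\ \tfrac12,\ \tfrac35,\ \tfrac23,\ \tfrac34,\ \tfrac45 .$$

We show that this pattern governs the whole extremal problem.

**Results.** We prove that every incompressible row lies entrywise above a *Farey row*, which is a row read off a finite subtree of the Stern–Brocot tree (Theorem 2). The theorem and its method give the following.

1. The longest incompressible row with entries at most $h$ has length exactly $\Lambda_h-1\sim 3h^2/\pi^2$. The largest setup time of a row of length $n$ with such entries is $n-\lfloor n/\Lambda_h\rfloor$. There is a similar exact formula when the differences of adjacent entries are bounded (Theorem 6).

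2. Given dose limits $c_1,\dots,c_n$, let $r_0=0$, and let $r_i$ be the least rational greater than $r_{i-1}$ with denominator at most $c_i+1$. The largest setup time of a row within these limits is $n-\lfloor r_n\rfloor$ (Theorem 8).

3. The longest incompressible row with entries at most $h$ and at most $\mu$ peaks has length $(2\sqrt6/\pi+o(1))\,h\sqrt\mu$, when $\mu\to\infty$ and $\mu=o(h^2)$ (Theorem 11).

We then turn to matrices. Biedl et al. [5, Conjecture 1] conjectured that a row with entries at most $h$ that changes value $z$ times has a decomposition with at most $z/(2v)+O_h(1)$ vectors of height $v$, simultaneously for all $v$. We prove this with a randomized greedy decomposition, using the first result to remove the randomness (Theorem 12). It follows that the worst-case multileaf setup time for $n$ columns and any number of rows is $(1+O(1/\log n))H_h\,n/2$, where $H_h$ is the harmonic number (Theorem 14).

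**Prior work.** Bansal, Coppersmith and Schieber [3] proved that computing $s(A)$ is APX-hard and gave approximation algorithms. They also proved the bound $s(A)\le z-1$ for nonzero rows, and the duality that we recall as Theorem 1. Exact and parameterized algorithms for small entries or small differences appear in [4, 6], and rearranging the differences of a row is also used in [6].

Luan, Saia and Young [14] decomposed matrices by binary digits. Biedl et al. [5] used larger bases and proved their conjecture for $h=2$ and $h=3$ by case analysis. This gives the bounds $\frac34z+\frac12$ and $\frac{11}{12}z+O(1)$, for rows as well as for matrices. They also proved the lower bound that Theorem 14 matches. For a single row, our results give the sharp coefficients $\frac34,\frac56,\frac9{10},\frac{11}{12},\dots$ for $h=2,3,4,5,\dots$.

By the duality, unimodal incompressible rows correspond to minimal zero-sum sequences of integers. Lambert [13] bounded the length of such a sequence by the sum of its largest positive term and the absolute value of its most negative term. General incompressible rows correspond to the irreducible *generalized Catalan sequences* of Gao, Kiers, Orelowitz and Yong [8]. Proving a conjecture of theirs, Kim [11] bounded the length of such a sequence by the sum, over its runs of equal sign, of the largest absolute value in the run. In terms of $\mu$ and $h$ this gives $2\mu h$, which Theorem 11 improves to $O(h\sqrt\mu)$. To our knowledge, the maximum length for a given $h$ and the connection with Farey sequences have not been considered before.

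Section 2 describes the minimal incompressible rows. Section 3 determines the worst-case leaf setup time, and Section 4 the worst-case multileaf setup time. Section 5 lists open problems.

## 2 Incompressible rows and Farey rows

A *row* is a vector $A=(a_1,\dots,a_n)$ of nonnegative integers, possibly empty. We always put $a_0=a_{n+1}=0$, and we write $\Delta_i=a_i-a_{i-1}$ for $1\le i\le n+1$. Position $i$ is a *tick* of size $|\Delta_i|$ if $\Delta_i\ne0$. It is an *uptick* or a *downtick* according to the sign of $\Delta_i$.

Let $u(A)$ and $d(A)$ be the largest sizes of an uptick and of a downtick, or zero if there are none. Let $T(A)$ be the total size of the upticks. It is well known that $T(A)$ is the minimum *beam-on time*, that is, the least total height of a decomposition (see [1]). Inequalities between rows are entrywise.

Call a nonempty set $J\subseteq\{1,\dots,n+1\}$ a *block* if the sequence $(\Delta_i)_{i\in J}$ has nonnegative prefix sums and total sum zero. These are the PPZS vectors of [3].

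**Theorem 1 ([3])** *The largest number of blocks in a partition of $\{1,\dots,n+1\}$ into blocks is $n+1-s(A)$. A partition into $p$ blocks can be turned in polynomial time into a decomposition of size at most $n+1-p$.*

In [3] only the ticks are partitioned. The two forms are equivalent, because a position with $\Delta_i=0$ is a block by itself and can be removed from any larger block.

Consider the infinite binary tree with root $(1,1)$ in which $(x,y)$ has left child $(x,x+y)$ and right child $(x+y,y)$. Passing to the parent is a step of the subtractive Euclidean algorithm. Hence every ordered pair of coprime positive integers occurs exactly once [7]. The node $(x,y)$ may be viewed as the Stern–Brocot fraction in $(0,1)$ that is the mediant of two fractions with denominators $x$ and $y$ [9].

A *subtree* is a finite set $S$ of nodes that is closed under taking parents. The *Farey row* $F(S)$ lists the numbers $x+y-1$, for $(x,y)\in S$, in the left-to-right order of the tree (inorder). In this section we prove the following.

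**Theorem 2** *Every Farey row is incompressible. Conversely, for every incompressible row $A$ there is a Farey row $F$ of the same length such that*

$$F\le A,\qquad u(F)\le u(A),\qquad d(F)\le d(A),\qquad T(F)\le T(A).$$

The proof rests on three local operations. The third is the important one: a peak that is not too high can be turned into a valley without making the row easier.

**Lemma 3** *Let $1\le i\le n$ and $(a_{i-1},a_i,a_{i+1})=(a,c,b)$. Let $A^-$ be $A$ with entry $i$ deleted.*

*(a) If $c=a$ or $c=b$, then $s(A)=s(A^-)$.*

*(b) If $c>a+b$, then $s(A)=s(A^-)+1$.*

*(c) If $\max(a,b)<c\le a+b$, let $A'$ be $A$ with $c$ replaced by $a+b-c$. Then $0\le a+b-c<c$, the rows $A$ and $A'$ have the same multiset of differences, and $s(A)\le s(A')$.*

*In a nonempty row, one of the three cases applies at any largest entry.*

**Proof:** Deleting coordinate $i$ from an interval vector leaves an interval vector or the zero vector. So $s(A^-)\le s(A)$. In the other direction, take a decomposition of $A^-$ and insert into each vector a copy of the coordinate to the left of the gap. This gives a decomposition, of the same size, of the row that has $a$ in place of $c$. The same can be done with $b$. This proves (a).

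For (b), adding one vector of height $c-a$ supported on position $i$ shows that $s(A)\le s(A^-)+1$. In any decomposition of $A$, the vectors that cover both $i$ and a neighbor of $i$ have total height at most $a+b<c$. Thus some vector is supported on $i$ alone. It vanishes when $i$ is deleted, so $s(A^-)\le s(A)-1$.

For (c), the differences of $A$ at positions $i,i+1$ are $c-a>0$ and $b-c<0$. Those of $A'$ are the same two numbers in the opposite order. Take a partition into blocks for $A'$ and exchange the roles of $i$ and $i+1$. In each block only the prefix sum up to $i$ can change. For $A$, this sum is at least the prefix sum up to $i-1$, since $i$ is an uptick. So we obtain a partition into equally many blocks for $A$, and Theorem 1 gives $s(A)\le s(A')$.

Finally, a largest entry either equals a neighbor or exceeds both. $\square$

A *gap* of a row is a pair of adjacent entries, including the two boundary zeros. An *external node* of a subtree $S$ is a node outside $S$ whose addition gives a subtree.

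**Lemma 4** *The gaps of $F=F(S)$ correspond, from left to right, to the external nodes of $S$. The gap of $(x,y)$ has entries $x-1,y-1$, and adding this node to $S$ inserts $x+y-1$ between them. Moreover, $F$ is incompressible, and*

$$u(F)=\max_{(x,y)\in S}y,\qquad d(F)=\max_{(x,y)\in S}x,\qquad T(F)=\sum_{(x,y)\in S}\min(x,y),$$

*where an empty maximum is zero.*

**Proof:** We first note what happens when an entry $c>\max(a,b)$ is inserted into a gap $(a,b)$ of any row $A^-$, giving $A$. The difference $b-a$ is replaced by an uptick of size $c-a$ and a downtick of size $c-b$. Therefore

$$
\begin{aligned}
u(A)&=\max\{u(A^-),\,c-a\},\qquad d(A)=\max\{d(A^-),\,c-b\},\\
T(A)&=T(A^-)+\min\{c-a,\,c-b\}.
\end{aligned}
\tag{1}
$$

Now use induction on $|S|$. The empty row is incompressible, and its only gap $(0,0)$ corresponds to the root. Adding $(x,y)$ replaces the gap $(x-1,y-1)$ by the gaps $(x-1,x+y-1)$ and $(x+y-1,y-1)$, which correspond to the two children. The new entry exceeds the sum of its neighbors, so the row stays incompressible by Lemma 3(b). The formulas follow from (1), with $c-a=y$ and $c-b=x$. $\square$

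**Proof of Theorem 2:** The first assertion is part of Lemma 4. We prove the converse by induction on $n+\sum_i a_i$. The empty row is a Farey row. Otherwise let $c$ be a largest entry of $A$, with neighbors $a$ and $b$. Case (a) of Lemma 3 is impossible, since it would give $s(A)\le n-1$.

In case (c), the row $A'$ is incompressible, satisfies $A'\le A$, and has the same values of $u$, $d$ and $T$ as $A$. The Farey row provided by induction for $A'$ also serves for $A$.

In case (b), the row $A^-$ is incompressible. Let $F(S^-)$ be the Farey row provided for it, and let $(x,y)$ be the external node at the gap where $c$ was deleted. Then $x\le a+1$ and $y\le b+1$. Since $c\ge a+b+1$, we have

$$x+y-1\le c,\qquad y\le c-a,\qquad x\le c-b.$$

By (1), the row $F(S^-\cup\{(x,y)\})$ has all the required properties. $\square$

**Corollary 5** *The entrywise minimal incompressible rows of length $n$ are exactly the Farey rows of length $n$. Their number is the Catalan number $\frac1{n+1}\binom{2n}{n}$.*

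**Proof:** Since $\frac1{xy}=\frac1{x(x+y)}+\frac1{(x+y)y}$, induction shows that every Farey row satisfies

$$\sum_{i=0}^n\frac1{(a_i+1)(a_{i+1}+1)}=1 .$$

The left side is strictly decreasing in each entry, so distinct Farey rows of the same length are incomparable. With Theorem 2 this proves the first statement. The gaps of $F(S)$ determine the external nodes of $S$, and hence $S$. So the Farey rows of length $n$ are in bijection with the binary trees on $n$ nodes. $\square$

## 3 The worst-case leaf setup time

We begin with bounds that are the same for all bixels. We then allow a separate limit for each bixel, and finally restrict the number of peaks.

### 3.1 Uniform bounds

Let $h,U,D$ be positive integers or $\infty$, where either $h$ is finite or both $U$ and $D$ are. Call a row *admissible* if its entries are at most $h$, and $u(A)\le U$ and $d(A)\le D$. Define

$$R=\{(x,y):\ x,y\ge1,\ \gcd(x,y)=1,\ x+y\le h+1,\ x\le D,\ y\le U\},\qquad \Lambda=|R|+1 .$$

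The set $R$ is a subtree. For $q\ge2$ there are $\varphi(q)$ coprime pairs with sum $q$. So if only the entries are bounded, then $\Lambda=\Lambda_h\sim3h^2/\pi^2$. If $h=\infty$ and $U=D$, then $\Lambda=2(\varphi(1)+\dots+\varphi(D))\sim6D^2/\pi^2$. See [10] for these estimates.

**Theorem 6** *The longest admissible incompressible row has length $\Lambda-1$. Every admissible row with $z$ ticks satisfies $s(A)\le z-\lceil z/\Lambda\rceil$. The largest setup time of an admissible row of length $n$ is exactly $n-\lfloor n/\Lambda\rfloor$.*

The following lemma will also be used in Section 4.

**Lemma 7** *An admissible incompressible row has length at most $\Lambda-1$. An admissible row $A$ with $z$ ticks is a sum of $z-s(A)$ rows whose tick sets partition the ticks of $A$, and each of which has at most $\Lambda$ ticks.*

**Proof:** If $A$ is admissible and incompressible, then the Farey row $F(S)$ of Theorem 2 is admissible. By Lemma 4, $S\subseteq R$. This proves the first statement.

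For the second, take a largest partition into blocks. Each position that is not a tick forms its own block, so by Theorem 1 the ticks form $z-s(A)$ blocks. For each of these blocks $J$, let $A_J$ be the row whose differences are $\Delta_i$ on $J$ and zero elsewhere. These rows are nonnegative and sum to $A$, so they are admissible.

The sequence $(\Delta_i)_{i\in J}$ is itself the difference vector of an admissible row of length $|J|-1$. As $J$ cannot be split into two blocks, that row is incompressible by Theorem 1. Hence $|J|\le\Lambda$. $\square$

**Proof of Theorem 6:** The row $F(R)$ is admissible and incompressible, and has length $\Lambda-1$. By Lemma 7 no such row is longer. The lemma also gives $z\le\Lambda\,(z-s(A))$, which is the second statement. The function $z-\lceil z/\Lambda\rceil$ is nondecreasing on the integers and $z\le n+1$. Therefore

$$s(A)\le n+1-\lceil (n+1)/\Lambda\rceil=n-\lfloor n/\Lambda\rfloor .$$

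To attain this bound, write $n=k\Lambda+r$ with $0\le r<\Lambda$. Take $k$ copies of $F(R)$, each followed by a zero, and append $F(S)$ for a subtree $S\subseteq R$ with $r$ nodes. This row is admissible. No vector of a decomposition covers a zero, so its setup time is $k(\Lambda-1)+r=n-k$. $\square$

For $h=1,\dots,10$, the longest incompressible rows with entries at most $h$ thus have lengths $1,3,5,9,11,17,21,27,31,41$.

### 3.2 A separate limit for each bixel

Write $\operatorname{den}(\rho)$ for the denominator of a rational $\rho$ in lowest terms. Given a row $C=(c_1,\dots,c_n)$ of dose limits, define

$$r_0=0,\qquad r_i=\min\{\rho\in\mathbb Q:\ \rho>r_{i-1},\ \operatorname{den}(\rho)\le c_i+1\}.$$

These numbers can be computed by continued fractions in time polynomial in the bit length of $C$.

**Theorem 8** *For every row $C$ of length $n$,*

$$\max_{0\le A\le C}s(A)=n-\lfloor r_n\rfloor .$$

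*For any row $A\le C$, a decomposition of size at most $n-\lfloor r_n\rfloor$ can be found in polynomial time.*

A *labeling* of a row $A$ is a sequence of rationals $0=\rho_0<\rho_1<\dots<\rho_{n+1}$ with $\operatorname{den}(\rho_i)\le a_i+1$ for all $i$. The last label is an integer, which we call the *span*.

**Lemma 9** *For every row $A$ there are an integer $w$, a labeling of span $w$, and a partition into $w$ blocks. The partition can be found in polynomial time.*

**Proof:** Use induction on $n+\sum_i a_i$. The empty row has the labeling $0,1$ and a single block. Otherwise apply the operation of Lemma 3 at a largest entry, take a labeling and a partition for the resulting row, and undo the operation as follows.

In case (a), an entry with label $\rho$, possibly a boundary zero, is repeated. Label the two copies $\rho$ and $\rho+1$, and add one to all later labels. The new zero difference forms a new block. Both the span and the number of blocks grow by one.

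In case (b), label the inserted entry by the mediant of the neighboring labels. It lies strictly between them and has denominator at most $(a+1)+(b+1)\le c+1$. The difference $b-a$ is replaced by an uptick followed by a downtick, with the same sum. Put both in the block that contained $b-a$. It remains a block because the uptick comes first.

In case (c), keep the labeling, which is valid since $A'\le A$. Transform the partition as in the proof of Lemma 3.

Operations (a) and (b) occur $n$ times in total. Consider the number of pairs consisting of an uptick and a later downtick. Operation (c) decreases this number, and the other two do not increase it. So there are $O(n^2)$ operations. $\square$

**Lemma 10** *If $C$ has a labeling of span $w$, then some row $A\le C$ has $s(A)\ge n+1-w$.*

**Proof:** Among the labelings of $C$ of span $w$, choose one with the least sum of denominators. Put $a_i=\operatorname{den}(\rho_i)-1$, so that $A\le C$. The labeling has the following property:

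$(*)$ Every rational strictly between two consecutive labels has a denominator at least as large as both of theirs.

Indeed, otherwise it could replace a label with a larger denominator. That label is not an integer, so it is neither the first nor the last.

We claim that whenever a labeling satisfies $(*)$, the setup time of the row with entries $\operatorname{den}(\rho_i)-1$ equals the number of noninteger labels. We use induction on this number. If it is zero, so is the row.

Otherwise let $\rho_i$ have the largest denominator $q\ge2$. Let $\alpha<\rho_i<\beta$ be its two neighbors among all rationals with denominator at most $q$. It is a standard property of Farey sequences that $\operatorname{den}(\alpha)+\operatorname{den}(\beta)=q$ [10, Chapter III]. Since $\operatorname{den}(\rho_{i-1})\le q$, we have $\rho_{i-1}\le\alpha$. Since $\operatorname{den}(\alpha)<q$, property $(*)$ excludes strict inequality. So $\rho_{i-1}=\alpha$, and likewise $\rho_{i+1}=\beta$.

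It follows that $a_i=a_{i-1}+a_{i+1}+1$. By Lemma 3(b), deleting this entry lowers the setup time by exactly one. Property $(*)$ survives the deletion, because every rational strictly between $\alpha$ and $\beta$ has denominator at least $q$. This proves the claim.

At most $w-1$ of the labels $\rho_1,\dots,\rho_n$ are integers, so $s(A)\ge n-(w-1)$. $\square$

**Proof of Theorem 8:** Let $A\le C$. By induction on $i$, every labeling of $A$ has $\rho_i\ge r_i$ for $i\le n$. Its span is therefore at least $\lfloor r_n\rfloor+1$. Lemma 9 and Theorem 1 now give a decomposition of size at most $n-\lfloor r_n\rfloor$ in polynomial time.

Conversely, $r_0,\dots,r_n,\lfloor r_n\rfloor+1$ is a labeling of $C$. By Lemma 10 the bound is attained. $\square$

### 3.3 Rows with few peaks

A *peak* is an entry larger than both of its neighbors. Let $q_1\le q_2\le\cdots$ be the sequence $1,1,2,2,3,3,3,3,\dots$ in which each positive integer $q$ occurs $2\varphi(q)$ times. Define

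$$G(\mu)=\sum_{j=1}^{\mu}\frac1{q_j}.$$

We have $\sum_{q\le g}2\varphi(q)\sim6g^2/\pi^2$ and, by partial summation, $\sum_{q\le g}2\varphi(q)/q\sim12g/\pi^2$. Hence $G(\mu)\sim\frac{2\sqrt6}{\pi}\sqrt\mu$.

**Theorem 11** *For all $h,\mu\ge1$, the maximum length of an incompressible row with entries at most $h$ and at most $\mu$ peaks lies between $hG(\mu)-3\mu$ and $hG(\mu)$.*

**Proof:** We partition the tree into downward paths. For $1\le r\le q$ with $\gcd(r,q)=1$, take the two paths

$$\{(q,\,r+kq):k\ge1\}\qquad\text{and}\qquad\{(r+kq,\,q):k\ge1\}.$$

Every node other than the root lies on exactly one of them. Number the paths $P_1,P_2,\dots$ in nondecreasing order of $q$, and add the root to $P_1$. Then $\min(x,y)=q_j$ for all nodes of $P_j$.

Call a node *low* if $x+y\le h+1$. The $k$th node of a path displayed above is low exactly when $k\le(h+1-r)/q-1$. Thus the number of low nodes on $P_j$ lies between $h/q_j-3$ and $h/q_j$. This holds also for $P_1$, which has $h$ low nodes including the root.

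Let $A$ be incompressible, with entries at most $h$ and at most $\mu$ peaks. By Lemma 3(a), adjacent entries differ. So every maximal run of upticks ends at a peak, and has total size at most $h$. Hence $T(A)\le\mu h$.

Take $F(S)$ from Theorem 2 and put $t_j=q_j|S\cap P_j|$. All nodes of $S$ are low, so $t_j\le h$. By Lemma 4, $\sum_jt_j=T(F(S))\le\mu h$. Since $1/q_j$ is nonincreasing,

$$|S|=\sum_j\frac{t_j}{q_j}\le hG(\mu).$$

For the lower bound, let $S$ consist of the low nodes of $P_1,\dots,P_\mu$. Then $|S|\ge hG(\mu)-3\mu$. For $j\ge2$, the parent of the first node of $P_j$ is $(q,r)$ or $(r,q)$, which lies on an earlier path. The parent of a low node is low. So $S$ is a subtree.

If a node has a child in $S$, then one of its inorder neighbors is a descendant and has a larger value of $x+y$. Thus every peak of $F(S)$ is a leaf of $S$. Each path contains at most one leaf of $S$, so $F(S)$ has at most $\mu$ peaks. $\square$

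## 4 The worst-case multileaf setup time

Interval vectors in different rows can share a shape matrix if they have the same height. We therefore need to control the number of vectors of each height in a decomposition. The following theorem proves Conjecture 1 of [5].

**Theorem 12** *Every row with $z$ ticks and entries at most $h$ has a decomposition in which, for every $v\in\{1,\dots,h\}$, the number of vectors of height $v$ is at most*

$$\frac z{2v}+\begin{cases}h\Lambda_h/2&\text{if }v\in\{1,2,4,8,\dots\},\\ 0&\text{otherwise.}\end{cases}$$

We first obtain the bound $z/(2v)$ in expectation. Let $V_1,V_2,\dots$ be independent *offers*, each uniform on $\{1,\dots,h\}$. At step $t$, every bixel whose remaining dose is at least $V_t$ *accepts* the offer, and its remaining dose decreases by $V_t$. The other bixels do nothing. With probability one, all remaining doses eventually reach zero.

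Each maximal run of bixels that accept at step $t$ defines an interval vector of height $V_t$. Together these vectors form a decomposition of the row.

The offers accepted by one bixel are distributed as the cycle lengths of a random permutation (see [2]). Sharing one random sequence to make neighbors agree is in the spirit of the rounding of Kleinberg and Tardos [12].

**Lemma 13** *For a row with $z$ ticks and entries at most $h$, the expected number of vectors of height $v$ in this decomposition is at most $z/(2v)$.*

**Proof:** Fix $v$. Let $e(a)$ be the expected number of offers of value $v$ accepted by a bixel with dose $a\le h$. Clearly $e(a)=0$ for $a<v$. For $a\ge v$ we claim that $e(a)=1/v$. The first accepted offer is uniform on $\{1,\dots,a\}$, so by induction

$$e(a)=\frac1a\Big(1+\sum_{c=0}^{a-1}e(c)\Big)=\frac1a\Big(1+\frac{a-v}{v}\Big)=\frac1v .$$

Now consider two adjacent bixels, treating the boundary zeros as bixels. A *disagreement* is an offer of value $v$ accepted by exactly one of them. If their doses are equal, they never disagree.

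Otherwise let $\tau\ge0$ be the least number of steps after which one of the two remaining doses is below $v$. Every offer of value $v$ among the first $\tau$ is accepted by both bixels. After step $\tau$, one of them never accepts $v$ again. As $\tau$ is a stopping time, the later offers are again independent and uniform. So the other bixel accepts at most $1/v$ further offers of value $v$ in expectation.

Thus each tick contributes at most $1/v$ expected disagreements, and the other positions contribute none. Every vector of height $v$ accounts for exactly two disagreements, one at each end. $\square$

**Proof of Theorem 12:** By Lemma 7, $A=A_1+\dots+A_p$, where $A_j$ has $z_j\le\Lambda_h$ ticks and $\sum_jz_j=z$. Let $\mathcal D_j$ be the finite set of decompositions of $A_j$. For $\delta\in\mathcal D_j$, let $N_v(\delta)$ be its number of vectors of height $v$. Consider the following system in nonnegative variables:

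$$
\begin{aligned}
\sum_{\delta\in\mathcal D_j}\lambda_{j,\delta}&=1 &&(1\le j\le p),\\
\sum_{j=1}^p\sum_{\delta\in\mathcal D_j}N_v(\delta)\,\lambda_{j,\delta}&\le\frac z{2v} &&(1\le v\le h).
\end{aligned}
$$

Applying Lemma 13 to each $A_j$ shows that the system is feasible. A basic feasible solution has at most $p+h$ nonzero variables, and every $j$ has at least one. So for all but at most $h$ indices $j$, a single variable $\lambda_{j,\delta}$ equals one. For these indices use the corresponding decompositions. Together they contain at most $z/(2v)$ vectors of height $v$.

The remaining rows $A_j$ sum to a row $B\le A$ with at most $h\Lambda_h$ ticks. As in [14], write $B=\sum_\ell2^\ell B_\ell$, where $B_\ell$ is the 0-1 row of $\ell$th binary digits. A tick of $B_\ell$ is a tick of $B$, so $B_\ell$ has at most $h\Lambda_h/2$ runs of ones. Use one vector of height $2^\ell$ for each run. $\square$

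Let $M(n,h)$ be the largest multileaf setup time of a matrix with $n$ columns, any number of rows, and entries in $\{0,\dots,h\}$. The lower bound in the next theorem is due to Biedl et al. [5], who also proposed combining their conjecture with expansion in a large base.

**Theorem 14** *For all $n,h\ge1$,*

$$H_h\Big\lceil\frac n2\Big\rceil\ \le\ M(n,h)\ \le\ H_h\,\frac{n+1}2+O\big(h^3\log(h+1)\big).\tag{2}$$

*Moreover, $M(n,h)=(1+O(1/\log n))\,H_h\,n/2$ for all $n\ge16$ and $h\ge1$. The implied constants are absolute.*

**Proof:** Decompose each row by Theorem 12. For each $v$, combine the $j$th vectors of height $v$ from all rows that have one into a single shape matrix with coefficient $v$. Every row has at most $n+1$ ticks, so the number of shape matrices is at most

$$H_h\frac{n+1}2+\frac{h\Lambda_h}2\big(\lfloor\log_2h\rfloor+1\big).$$

This gives the upper bound in (2).

For completeness we recall the lower bound from [5]. Take $h$ rows, the $i$th being $(i,0,i,0,\dots)$. Suppose that a solution uses $n_v$ shape matrices with coefficient $v$. Each of them covers at most one nonzero entry of row $i$, and only if $v\le i$. Hence

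$$\sum_{v\le i}v\,n_v\ge i\lceil n/2\rceil .$$

Multiply this inequality by $1/(i(i+1))$ for $i<h$, and by $1/h$ for $i=h$. Summing gives $\sum_vn_v\ge H_h\lceil n/2\rceil$.

For the last statement, put $g=\lfloor n^{1/4}\rfloor\ge2$ and recall that $\ln(h+1)\le H_h$. If $h\le g$, the error term in (2) is $O(n^{3/4}H_h)$ and we are done. Otherwise set

$$k=\Big\lceil\frac{\ln(h+1)}{\ln g}\Big\rceil\le\frac{2H_h}{\ln g},\qquad b=\big\lceil(h+1)^{1/k}\big\rceil .$$

Then $2\le b\le g$ and $b^k>h$. Expanding all entries in base $b$ shows that $M(n,h)\le k\,M(n,b-1)$. Also,

$$kH_{b-1}\le k\big(1+\ln(b-1)\big)\le k+\ln(h+1)\le k+H_h .$$

Applying (2) with $b-1$ in place of $h$, we obtain

$$M(n,h)\le(H_h+k)\frac{n+1}2+O(kg^3\log g)\le\Big(1+O\Big(\frac1{\log n}\Big)\Big)H_h\,\frac n2 .\qquad\square$$

## 5 Conclusions and open problems

We determined the worst-case leaf setup time exactly, under arbitrary dose limits or under uniform limits on the entries and their differences. For the unconstrained collimator with any number of rows, we determined the worst-case multileaf setup time asymptotically.

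Several questions remain. The lower bound in Theorem 14 uses $h$ rows, while Theorem 6 treats one row, and we do not know the worst case for two rows. We have no matching lower bound for the additive term in Theorem 12. It would also be interesting to know the setup time of a typical row, such as one with independent uniform entries.
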